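\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\DA}{\mathcal D(\mathcal A)}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{One dimensional wave equation with localized damping, Wentzell boundary conditions and a $BV$ coefficient:\\ a sharp threshold for $L^p$ stability}
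\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $u_{tt}-(au_x)_x=-qu_t$ on an interval with Wentzell boundary conditions. The coefficient $a$ is uniformly positive and of bounded variation, and the damping $q\ge0$ is integrable and nonzero. For every $p\in[1,\infty]$, we prove exponential stability in the $L^p$ framework when the mass of the Cantor part of $D\log a$ is below a threshold determined by $p$, the total damping and the total size of the jumps of $\log a$. The condition is automatic when $p=2$, and for every $p$ when $a$ has no Cantor part. The threshold is optimal for all values of these three parameters. In particular, for each $p\neq2$, there are a continuous monotone coefficient and a damping acting on an interval for which all $L^2$ energies decay exponentially, whereas the semigroup grows exponentially in $L^p$.
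\end{abstract}

\tableofcontents

\section{Introduction}

A string carrying masses at its ends is described by a wave equation with Wentzell, or dynamic, boundary conditions. Such models are used for crane cables and drill strings. Friction on the masses alone does not give exponential decay \cite{MRC,CM}, and one is led to add a damping inside the domain.

Chitour, Nguyen and Roman \cite{CNR} obtained exponential stability from a Lyapunov functional when this damping acts everywhere. Dahmani, Chitour, Nguyen and Roman \cite{DCNR} then treated a bounded damping which is bounded below on a subinterval. They proved exponential decay in the $L^2$ framework for a Lipschitz coefficient $a$ \cite[Theorem 2.1]{DCNR}, and in the $L^p$ framework for $2<p<\infty$ and constant $a$ \cite[Theorem 2.2]{DCNR}. The second result relies on the $L^p$ theory for classical boundary conditions, developed for constant speed in \cite{CMP,KMJC,CN}. See also \cite{Coron} for a recent Lyapunov approach to localized damping, and \cite{NRL,Lichtner} for the spectral theory of hyperbolic systems with regular speeds.

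For rough coefficients, stabilization has mainly been studied in $L^2$. There, bounded variation is a classical sufficient condition for decay under boundary damping \cite{CoxZ,Schmid}. Observability extends to a Zygmund class \cite{FZ} and may fail for H\"older coefficients \cite{CaZ}. Outside $L^2$, the closest work concerns the undamped equation on the line. Beli, Ignat and Zuazua \cite{BIZ} bounded the total amplitude of the reflected waves when $\operatorname{Var}(\log a)<2\pi$, and showed that this constant is sharp. Lee and Rose \cite{LR} obtained estimates on bounded time intervals without smallness of the variation.

We determine how much singular variation of $a$ can be compensated in $L^p$ by a given amount of damping. The system is that of \cite{DCNR}:
\begin{equation}\label{sys}
\left\{\begin{array}{l}
u_{tt}-(a(x)u_x)_x=-q(x)u_t\quad\mbox{in }\R_+\times(0,1),\\[2pt]
u_t(t,1)=\eta_1(t),\qquad u_t(t,0)=\zeta_1(t),\\[2pt]
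\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1u_x(t,1),\qquad \dot\eta_2=\eta_1,\\[2pt]
\dot\zeta_1=-\gamma_1\zeta_1+\mu_1u_x(t,0),\\[2pt]
(u,u_t,\eta_1,\eta_2,\zeta_1)|_{t=0}=(u_0,u_1,\eta_{1,0},\eta_{2,0},\zeta_{1,0}).
\end{array}\right.
\end{equation}
Each of the following assumptions is weaker than its counterpart in \cite{DCNR}.
\begin{enumerate}
\item[(A1)] $a\in BV(0,1)$ and $a\ge\underline a$ for some constant $\underline a>0$.
\item[(A2)] $q\in L^1(0,1)$, $q\ge0$, and $\int_0^1q\,dx>0$.
\item[(A3)] $\alpha_1,\gamma_1\ge0$ and $\alpha_2,\beta_1,\mu_1>0$.
\end{enumerate}
Here $a(0)$ and $a(1)$ are one-sided limits, and the boundary values of $u_x$ are those of $au_x$ divided by these limits. Along a solution, $u(t,1)-\eta_2(t)$ keeps the value
\[
u_*=u_0(1)-\eta_{2,0},
\]
which is the expected limit of $u$.

Under (A1)--(A3), we show that the absolutely continuous part and the jumps of $a$ cannot by themselves destroy exponential stability, for any $p\in[1,\infty]$. The Cantor part can do so for every $p\ne2$, and we find the optimal bound on its mass which prevents this.

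The results are stated in Section~\ref{sec:main}. Section~\ref{sec:red} reduces the $L^p$ estimates to the inversion of one convolution operator. Stability below the threshold is proved in Section~\ref{sec:stab}, and the optimality of the threshold in Section~\ref{sec:opt}.

\section{Statement of the main results}\label{sec:main}

We take as state $U=(\sigma,v,\eta_1,\eta_2,\zeta_1)$, where $\sigma=au_x$ and $v=u_t$. For $1\le p\le\infty$, set
\[
\cH_p=L^p(0,1)^2\times\C^3,\qquad
\|U\|_p=\|\sigma\|_{L^p}+\|v\|_{L^p}+|\eta_1|+|\eta_2|+|\zeta_1|.
\]
For finite $p$, the quantity $\|U(t)\|_p^p$ is equivalent to the energy used in \cite{DCNR},
\[
E_p(t)=\frac1p\int_0^1\big(|u_t|^p+a|u_x|^p\big)dx
+\frac{a(1)}{p\beta_1}\big(|\eta_1|^p+\alpha_2|\eta_2|^p\big)+\frac{a(0)}{p\mu_1}|\zeta_1|^p.
\]
The displacement is recovered from
\begin{equation}\label{recover}
u(t,x)=u_*+\eta_2(t)-\int_x^1\frac{\sigma(t,x')}{a(x')}\,dx'.
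\end{equation}
System \eqref{sys} defines a contraction semigroup $S(t)$ on $\cH_2$ (Lemma~\ref{lem:sg}). Put
\[
N_p(t)=\sup\big\{\|S(t)U\|_p:\ U\in\cH_2\cap\cH_p,\ \|U\|_p\le1\big\}.
\]

\begin{proposition}\label{prop:wp}
Assume (A1), (A2) and (A3), and let $1\le p\le\infty$. There are $C,s_0>0$ such that $N_p(t)\le Ce^{s_0t}$ for $t\ge0$.
\end{proposition}

Thus $S(t)$ acts on $\cH_p$, by restriction if $p\ge2$ and by continuous extension if $p<2$. The solution of \eqref{sys} with data in $W^{1,p}(0,1)\times L^p(0,1)\times\C^3$ is understood as $U(t)=S(t)U(0)$, together with \eqref{recover}.

The measure $D\log a$ is the sum of an absolutely continuous part, an atomic part $D^j\log a$, and a singular nonatomic part $D^c\log a$, called the Cantor part. Our criterion involves the numbers
\[
Q=\int_0^1\frac{q}{\sqrt a}\,dx,\qquad J=|D^j\log a|\big((0,1)\big),\qquad \kappa=|D^c\log a|\big((0,1)\big).
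\]
Let $p'$ be the conjugate exponent of $p$. For $\ell\in\R$, set
\begin{equation}\label{def:h}
h_p(\ell)=\frac12\sup\sum_{n\in\Z}\Big|e^{\ell}x_n^{1/p'}x_{n+1}^{1/p}-e^{-\ell}x_n^{1/p}x_{n+1}^{1/p'}\Big|,
\end{equation}
where the supremum is over all positive sequences $(x_n)_{n\in\Z}$ with sum $1$. The threshold is
\begin{equation}\label{def:Theta}
\Theta_p(Q,J)=2\int_0^{\ell_*}\frac{d\ell}{h_p(\ell)},\qquad\mbox{where}\quad
\tanh\frac{\ell_*}2=e^{-J/2}\tanh\frac Q2.
\end{equation}
Its size is governed by
\[
M_p=\sup_{0<t<1}\frac{|t^{1/p}-t^{1/p'}|}{1+t},
\]
which equals $1$ for $p=1,\infty$, is positive for $p\neq2$, and tends to $0$ as $p\to2$. Indeed, Lemma~\ref{lem:h} gives $\Theta_p=\Theta_{p'}$ and
\begin{equation}\label{Theta-values}
\begin{gathered}
\Theta_1=\Theta_\infty=4\arctan\Big(e^{-J/2}\tanh\frac Q2\Big),\qquad
\Theta_2=\lim_{p\to2}\Theta_p=+\infty,\\
0<\Theta_1\le\Theta_p\le\Theta_1/M_p\quad\mbox{for }p\ne2.
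\end{gathered}
\end{equation}

Our first theorem gives stability below the threshold.

\begin{theorem}\label{th:stab}
Let $1\le p\le\infty$. Assume (A1), (A2), (A3), and
\begin{equation}\label{cond}
\kappa<\Theta_p(Q,J).
\end{equation}
Then there are $M,\nu>0$ such that every solution of \eqref{sys} with $U(0)\in\cH_p$ satisfies
\begin{equation}\label{decay}
\|U(t)\|_p+\max_{x\in[0,1]}|u(t,x)-u_*|\le Me^{-\nu t}\|U(0)\|_p\qquad\mbox{for }t\ge0.
\end{equation}
In particular, \eqref{decay} holds for all $p\in[1,\infty]$ if $a$ has no Cantor part, and for all $p$ in a neighborhood of $2$ in any case.
\end{theorem}

Both main theorems of \cite{DCNR} are contained in the case $\kappa=0$. This case also covers the exponents $1\le p<2$ and $p=\infty$, all coefficients in $W^{1,1}$, and coefficients with infinitely many jumps.

Our second theorem shows that \eqref{cond} is the weakest condition on $(p,Q,J,\kappa)$ which guarantees stability.

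\begin{theorem}\label{th:opt}
Let $\kappa>0$ and $J\ge0$. Let $\varpi$ be a concave modulus of continuity with $\varpi(r)/r\to\infty$ as $r\to0$. There are a nondecreasing coefficient $a$ satisfying (A1), with these values of $\kappa$ and $J$, and a nonempty open interval $\omega\subset(0,1)$ with the following properties. Assume (A2) and (A3), with $q=0$ outside $\omega$, and let $1\le p\le\infty$.
\begin{enumerate}
\item[i)] Estimate \eqref{decay} holds for some $M,\nu>0$ if and only if $\kappa<\Theta_p(Q,J)$.
\item[ii)] If $\kappa>\Theta_p(Q,J)$, there are $\nu>0$ and a real initial state in $\cH_p$ such that
\[
\limsup_{t\to\infty}e^{-\nu t}\|U(t)\|_p=+\infty.
\]
\end{enumerate}
If $J=0$, then moreover $|a(x)-a(x')|\le C\varpi(|x-x'|)$ on $[0,1]$.
\end{theorem}

Take $J=0$ and $p\ne2$. By \eqref{Theta-values}, however small $\kappa$ is, growth occurs for $q=\eps\one_\omega$ with $\eps>0$ small. If $\kappa\ge\pi/M_p$, it occurs for every damping supported in $\omega$. For $p>2$, the growing solution has exponentially decaying $L^2$ energy, by Theorem~\ref{th:stab}. Thus the $L^p$ theorem of \cite{DCNR} extends to all Lipschitz coefficients, but to no class defined by a weaker concave modulus of continuity, even among monotone coefficients. For an individual pair $(a,q)$, condition \eqref{cond} need not be necessary; see Remark~\ref{rem}.

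The proofs have three ingredients. First, we solve the equation in the space variable, with measures in time as coefficients. This gives a convolution equation for one boundary trace. Second, we invert this equation by Gelfand theory. The characters given by the Fourier transform are handled by an energy identity. The other characters lead to a scalar differential inequality, whose optimization gives \eqref{def:Theta}. Third, we show that the inequality is saturated when the Cantor part is carried by a set of Kronecker type.

The fact that a singular measure may have spectrum which its Fourier transform does not detect is the Wiener--Pitt phenomenon \cite{WP}. For its $L^p$ form we refer to \cite{Igari,Zafran}, and for Kronecker sets to \cite{Rudin,Kaufman}. The arctangent in \eqref{Theta-values} is the counterpart of the bound $\tan(\operatorname{Var}(\log a)/4)$ in \cite{BIZ}. The constant $M_p$ is known from the study of the numerical index of $L^p$ spaces \cite{MM}.

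\section{Reduction to a convolution equation}\label{sec:red}

Assumptions (A1), (A2) and (A3) are in force from now on. We first use duality to reduce the problem to $p\le2$. We then introduce Riemann invariants adapted to a $BV$ coefficient and derive the basic estimate.

\subsection{The $L^2$ semigroup and duality}

Let $c_0=a(0)/\mu_1$ and $c_1=a(1)/\beta_1$. Equip $\cH_2$ with the inner product associated with
\[
\langle U,U\rangle=\int_0^1\big(a^{-1}|\sigma|^2+|v|^2\big)dx+c_1|\eta_1|^2+c_1\alpha_2|\eta_2|^2+c_0|\zeta_1|^2.
\]
System \eqref{sys} reads $U_t=\cA U$, where
\begin{gather*}
\cA U=\big(av_x,\ \sigma_x-qv,\ -\alpha_1\eta_1-\alpha_2\eta_2-\sigma(1)/c_1,\ \eta_1,\ -\gamma_1\zeta_1+\sigma(0)/c_0\big),\\
\DA=\big\{U:\ v\in H^1,\ \sigma\in W^{1,1},\ \sigma_x-qv\in L^2,\ v(1)=\eta_1,\ v(0)=\zeta_1\big\}.
\end{gather*}
The graph norm of $\cA$ controls the uniform norms of $\sigma$ and $v$.

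\begin{lemma}\label{lem:sg}
The operator $\cA$ generates a strongly continuous contraction semigroup $S(t)$ on $\cH_2$. Moreover, $N_{p'}(t)\le CN_p(t)$ for $1\le p\le\infty$, with $C$ independent of $t$.
\end{lemma}

\begin{proof}
Let $U\in\DA$, and let $\tilde U\in\cH_2$ satisfy $\tilde v\in H^1$, $\tilde v(1)=\tilde\eta_1$, $\tilde v(0)=\tilde\zeta_1$. Integration by parts gives
\begin{equation}\label{form}
\langle\cA U,\tilde U\rangle=\int_0^1\big(v_x\bar{\tilde\sigma}-\sigma\bar{\tilde v}_x-qv\bar{\tilde v}\big)dx
+c_1\alpha_2(\eta_1\bar{\tilde\eta}_2-\eta_2\bar{\tilde\eta}_1)
-c_1\alpha_1\eta_1\bar{\tilde\eta}_1-c_0\gamma_1\zeta_1\bar{\tilde\zeta}_1.
\end{equation}
Hence $\cA$ is dissipative. After elimination of $\sigma$ and $\eta_2$, the equation $(I-\cA)U=F$ is a variational problem for $v\in H^1$. Its form is continuous and coercive, since its value at $(v,v)$ is
\[
\int_0^1\big(a|v_x|^2+(1+q)|v|^2\big)dx+c_1(1+\alpha_1+\alpha_2)|v(1)|^2+c_0(1+\gamma_1)|v(0)|^2.
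\]
The Lax--Milgram and Lumer--Phillips theorems give the first assertion.

Let $\cJ U=(-\sigma,v,\eta_1,-\eta_2,\zeta_1)$. By \eqref{form}, the operator $\cJ\cA$ is symmetric, so $\cJ\cA\cJ\subset\cA^*$. Both operators are generators, and they therefore coincide. Thus $S(t)^*=\cJ S(t)\cJ$, and the second assertion follows by duality.
\end{proof}

\subsection{Riemann invariants}

We use the travel time $y=\int_0^xa^{-1/2}\,dx'\in[0,L]$, and regard $a,q,\sigma,v$ as functions of $y$. This bi-Lipschitz change of variable preserves $J$ and $\kappa$, and $Q=\int_0^Lq\,dy$.

We next stretch the singular set of $a$, as in the graph completion method \cite{BR}. On $(0,L)$, put $\mathfrak m=D\log a$ and $\mathfrak n=dy+|\mathfrak m|$. Let $\Lambda$ be the mass of $\mathfrak n$, and let $Y:[0,\Lambda]\to[0,L]$ be the generalized inverse of its distribution function. The map $Y$ is nondecreasing, onto and $1$-Lipschitz. It sends Lebesgue measure $d\theta$ to $\mathfrak n$, and $Y'=(dy/d\mathfrak n)\circ Y$ a.e. Set
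\[
V=\frac14\,\frac{d\mathfrak m}{d\mathfrak n}\circ Y,\qquad b=\frac12\,q(Y)Y',\qquad
Z(\theta)=\sqrt{a(0)}\,\exp\Big(2\int_0^\theta V\Big).
\]
Then $Z=\sqrt{a(Y)}$ except on the intervals which $Y$ maps to a jump of $a$.

Split $[0,L]$ into the set of atoms of $\mathfrak m$, a Lebesgue null set carrying its Cantor part, and the rest. Denote the preimages of these three disjoint Borel sets under $Y$ by $\Sigma_j$, $\Sigma_c$ and $\Sigma_a$. The image of $\one_{\Sigma_a}d\theta$ under $Y$ is absolutely continuous, and $Y'=b=0$ a.e.\ outside $\Sigma_a$. With $V_c=2|V|\one_{\Sigma_c}$ and $V_j=2|V|\one_{\Sigma_j}$, we have
\begin{equation}\label{masses}
\int_0^\Lambda b=\frac Q2,\qquad \int_0^\Lambda V_c=\frac\kappa2,\qquad\int_0^\Lambda V_j=\frac J2.
\end{equation}

The Riemann invariants of a state are the functions $a^{1/4}v\pm a^{-1/4}\sigma$ of $y$. For $U\in\DA$, we lift them to the absolutely continuous functions of $\theta$
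\[
\rho=Z^{1/2}v(Y)+Z^{-1/2}\sigma(Y),\qquad \xi=Z^{1/2}v(Y)-Z^{-1/2}\sigma(Y).
\]
Let $U_0\in\cH_2$ have first components $\sigma_0,v_0$ and invariants $\rho_0,\xi_0$. The first two components of $(\lambda-\cA)U=U_0$ are
\[
v_y=a^{-1/2}(\lambda\sigma-\sigma_0),\qquad \sigma_y=a^{1/2}\big((\lambda+q)v-v_0\big).
\]
By the chain rule, they give
\begin{equation}\label{ode}
\left\{\begin{aligned}
\rho'&=(\lambda Y'+b)\rho+(V+b)\xi-Y'\rho_0(Y),\\
\xi'&=-(\lambda Y'+b)\xi+(V-b)\rho+Y'\xi_0(Y).
\end{aligned}\right.
\end{equation}
The computation is reversible. Indeed, for a solution of \eqref{ode}, the derivatives of $Z^{-1/2}(\rho+\xi)$ and $Z^{1/2}(\rho-\xi)$ contain the factor $Y'$. These two quantities are therefore absolutely continuous functions of $y=Y(\theta)$.

With $k_0=\mu_1/Z(0)$ and $k_1=\beta_1/Z(\Lambda)$, the boundary conditions of \eqref{sys} become
\begin{equation}\label{bc}
\left\{\begin{aligned}
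&\dot\zeta_1=-(\gamma_1+k_0)\zeta_1+k_0Z(0)^{-1/2}\rho(t,0),\\
&\dot\eta_1=-(\alpha_1+k_1)\eta_1-\alpha_2\eta_2+k_1Z(\Lambda)^{-1/2}\xi(t,\Lambda),\qquad\dot\eta_2=\eta_1,\\
&\xi(t,0)=2Z(0)^{1/2}\zeta_1-\rho(t,0),\qquad \rho(t,\Lambda)=2Z(\Lambda)^{1/2}\eta_1-\xi(t,\Lambda).
\end{aligned}\right.
\end{equation}
Since $k_0,k_1,\alpha_2>0$, the matrices of these differential equations are Hurwitz. Up to exponentially decaying terms generated by $(\eta_{1,0},\eta_{2,0},\zeta_{1,0})$, we thus have
\[
\xi(\cdot,0)=-R_0*\rho(\cdot,0),\qquad\rho(\cdot,\Lambda)=-R_1*\xi(\cdot,\Lambda).
\]
Here $R_0,R_1\in\delta_0+L^1(\R_+)$ have the Laplace transforms
\[
\hat R_0(\lambda)=\frac{\lambda+\gamma_1-k_0}{\lambda+\gamma_1+k_0},\qquad
\hat R_1(\lambda)=\frac{\lambda+\alpha_1+\alpha_2/\lambda-k_1}{\lambda+\alpha_1+\alpha_2/\lambda+k_1},
\]
with $\hat R_1(0)=1$. Note that $|\hat R_0|,|\hat R_1|\le1$ for $\Re\lambda\ge0$, and that $\hat R_0(0)\ne1$.

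\subsection{The characteristic measure}

Let $M(\R)$ be the convolution algebra of finite complex measures, and write $\cF\mu(\tau)=\int e^{-i\tau t}d\mu(t)$. For $s\ge0$, set
\[
K_s(\theta)=\begin{pmatrix}(b+sY')\delta_0&(V+b)\delta_{2Y}\\ (V-b)\delta_{-2Y}&-(b+sY')\delta_0\end{pmatrix}.
\]
An integral $\int\varphi\,\delta_{2Y}\,d\theta$ denotes the image of $\varphi\,d\theta$ under $2Y$, and multiple integrals are understood likewise. Since $\|K_s(\cdot)\|$ is integrable, the series
\[
\Phi_s(\theta)=\mathrm{Id}+\sum_{n\ge1}\int_{0<\theta_1<\dots<\theta_n<\theta}K_s(\theta_n)*\dots*K_s(\theta_1)\,d\theta_1\cdots d\theta_n
\]
converges in total variation. It is the fundamental matrix of $W'=K_s*W$. If $I_1,\dots,I_n$ are the consecutive intervals of a subdivision of $[0,\Lambda]$ whose mesh tends to zero, then
\begin{equation}\label{euler}
\Big(\mathrm{Id}+\int_{I_n}K_s\Big)*\dots*\Big(\mathrm{Id}+\int_{I_1}K_s\Big)\longrightarrow\Phi_s(\Lambda)
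\quad\mbox{in total variation}.
\end{equation}
To see this, put $\eps_i=\int_{I_i}\|K_s\|$. The $i$-th factor and the propagator across $I_i$ have norms at most $e^{\eps_i}$ and differ by $O(\eps_i^2)$. The total error is thus $O(\sum\eps_i^2)=O(\max\eps_i)$. The same product formula holds for ordinary linear systems with integrable coefficients.

Put $R_{i,s}=e^{-st}R_i$ and define
\[
D_s=\begin{pmatrix}\delta_0&\delta_{2L}*R_{1,s}\end{pmatrix}*\Phi_s(\Lambda)*\begin{pmatrix}\delta_0\\-R_{0,s}\end{pmatrix}\in M(\R).
\]
The map $s\mapsto D_s$ is continuous in total variation on $[0,\infty)$. Let $\cB_p$ be the closure of $M(\R)$, acting by convolution, in the algebra of bounded operators on $L^p(\R)$. It is a commutative unital Banach algebra.

\begin{proposition}\label{prop:apriori}
Let $1\le p\le2$ and $s>0$, and suppose that $D_s$ is invertible in $\cB_p$. For $U_0\in\DA$ and $U(t)=S(t)U_0$, one has
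\[
\sup_{t\ge0}e^{-st}\|U(t)\|_p+\Big(\int_0^\infty e^{-pst}\|U(t)\|_p^p\,dt\Big)^{1/p}
\le C\big(1+\|D_s^{-1}\|_{\cB_p}\big)\|U_0\|_p,
\]
where $C$ is uniform for $s$ in bounded sets.
\end{proposition}

\begin{proof}
The orbit is continuous and bounded in $\DA$. Its invariants $\rho(t,\theta)$ and $\xi(t,\theta)$ are therefore continuous and bounded for $t\geq0$. Extend them by zero for $t<0$ and set
\[
W_1(\theta)(t)=e^{-s(t-Y(\theta))}\rho(t-Y(\theta),\theta),\qquad
W_2(\theta)(t)=e^{-s(t+Y(\theta))}\xi(t+Y(\theta),\theta).
\]
As $s>0$, the map $W=(W_1,W_2)^T$ is continuous from $[0,\Lambda]$ to $(L^1\cap L^p)(\R)^2$. The Laplace transform $(\lambda-\cA)^{-1}U_0$ satisfies \eqref{ode}. Taking $\lambda=s+i\tau$ and using the injectivity of $\cF$, we get
\begin{equation}\label{W}
W(\theta)=W(0)+\int_0^\theta K_s*W\,d\theta'+G(\theta),\qquad
G(\theta)(t)=\begin{pmatrix}-(\rho_0\one_{(0,Y(\theta))})(t)\\ (\xi_0\one_{(0,Y(\theta))})(-t)\end{pmatrix}.
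\end{equation}
Since $\|G(\theta)\|_{L^p}\le C\|U_0\|_p$, Gronwall's lemma gives
\[
\sup_\theta\|W(\theta)-\Phi_s(\theta)*W(0)\|_{L^p}\le C\|U_0\|_p.
\]
By \eqref{bc},
\[
\|W_2(0)+R_{0,s}*W_1(0)\|_{L^p}+\|W_1(\Lambda)+\delta_{2L}*R_{1,s}*W_2(\Lambda)\|_{L^p}\le C\|U_0\|_p.
\]
These estimates imply $\|D_s*W_1(0)\|_{L^p}\le C\|U_0\|_p$. Writing $H=(1+\|D_s^{-1}\|_{\cB_p})\|U_0\|_p$, we deduce $\sup_\theta\|W(\theta)\|_{L^p}\le CH$.

It remains to return to a fixed time. Extend $\rho_0,\xi_0$ by zero outside $(0,L)$ and put
\[
\Gamma(t)=|W(0)(t)|+\int_0^\Lambda|(K_s(\theta)*W(\theta))(t)|\,d\theta+|\rho_0(t)|+|\xi_0(-t)|.
\]
Minkowski's inequality gives $\|\Gamma\|_{L^p(\R)}\le CH$. By \eqref{W}, for every $\theta$ we have $|W(\theta)|\le\Gamma$ a.e. Hence
\[
e^{-st}\big(|\sigma(t,y)|+|v(t,y)|\big)\le C\big(\Gamma(t+y)+\Gamma(t-y)\big)\quad\mbox{for a.e. }(t,y).
\]
Taking $L^p$ norms in $y$, or in $(t,y)$, gives both bounds for $(\sigma,v)$. The first one extends from almost every $t$ to every $t$ by continuity. Finally, \eqref{bc} expresses $\zeta_1,\eta_1,\eta_2$ through their initial values and convolutions of $\rho(\cdot,0)$ and $\xi(\cdot,\Lambda)$ with kernels in $L^1\cap L^\infty(\R_+)$. Young's inequality gives both bounds for these components.
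\end{proof}

\section{Analysis below the threshold - Proof of Theorem~\ref{th:stab}}\label{sec:stab}

By Gelfand's theorem, $D_s$ is invertible in $\cB_p$ unless some character of $\cB_p$ vanishes on it. After collecting the properties of $h_p$, we show that such a character produces a solution of a scalar differential inequality. We then rule out this solution.

\subsection{The function $h_p$}

\begin{lemma}\label{lem:h}
Let $1\le p\le\infty$. The function $h_p=h_{p'}$ is continuous, even, and nondecreasing on $[0,\infty)$. The quotient $h_p/\sinh$ is nonincreasing on $(0,\infty)$. Moreover,
\[
\max\{M_p\cosh\ell,\ |\sinh\ell|\}\le h_p(\ell)\le\min\{\cosh\ell,\ M_p\cosh\ell+|\sinh\ell|\}.
\]
In particular, $h_1=h_\infty=\cosh$ and $h_2=|\sinh|$.
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{AB}
A_n=x_n^{1/p'}x_{n+1}^{1/p},\qquad B_n=x_n^{1/p}x_{n+1}^{1/p'}.
\end{equation}
By H\"older's inequality, $\sum A_n\le1$ and $\sum B_n\le1$, so $h_p\le\cosh$. We have $h_p(\ell)=\cN(\cosh\ell,\sinh\ell)$, where $\cN$ is the seminorm on $\R^2$ given by
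\[
\cN(c,d)=\frac12\sup\sum_n|c(A_n-B_n)+d(A_n+B_n)|.
\]
Reversing the sequence $(x_n)$ exchanges the roles of $A$ and $B$, and so does replacing $p$ by $p'$. Thus $h_p=h_{p'}$, and $\cN$ is even in each variable. By convexity, $\cN$ is nondecreasing in $|c|$ and in $|d|$. Since $h_p(\ell)/\sinh\ell=\cN(\coth\ell,1)$ for $\ell>0$, both monotonicity statements follow.

Next, $|A_n-B_n|\le M_p(x_n+x_{n+1})$, so $\cN(1,0)\le M_p$. Also $\cN(0,1)\le1$. If $x_n$ is proportional to $t^{|n|}$ with $0<t<1$, then
\[
\frac12\sum_n|A_n\pm B_n|=\frac{|t^{1/p}\pm t^{1/p'}|}{1+t}.
\]
Hence $\cN(1,0)=M_p$ and $\cN(0,1)=1$, which gives the remaining bounds.
\end{proof}

\subsection{Characters of the convolution algebra}

Let $1\le p\le2$ and let $\chi$ be a character of $\cB_p$. If $\chi$ does not vanish identically on $L^1(\R)$, its restriction to $L^1(\R)$ is $f\mapsto\cF f(\tau)$ for some $\tau\in\R$. The identity $\chi(\mu)\chi(f)=\chi(\mu*f)$ then gives $\chi(\mu)=\cF\mu(\tau)$ for every measure $\mu$. The next lemma deals with these characters.

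\begin{lemma}\label{lem:fourier}
For all $s\ge0$ and $\tau\in\R$, one has $\cF D_s(\tau)\ne0$.
\end{lemma}

\begin{proof}
Let $\lambda=s+i\tau$. Let $(\rho,\xi)$ solve \eqref{ode} with $\rho_0=\xi_0=0$ and initial value $(1,-\hat R_0(\lambda))$. Then $(e^{-i\tau Y}\rho,e^{i\tau Y}\xi)$ solves the system with matrix $\cF K_s(\tau)$, so
\begin{equation}\label{FD}
e^{i\tau L}\cF D_s(\tau)=\rho(\Lambda)+\hat R_1(\lambda)\xi(\Lambda).
\end{equation}
Suppose that this number vanishes. Then $|\rho|^2-|\xi|^2$ is nonnegative at $0$ and nonpositive at $\Lambda$. On the other hand,
\[
(|\rho|^2-|\xi|^2)'=2sY'(|\rho|^2+|\xi|^2)+2b|\rho+\xi|^2.
\]
Hence $\rho+\xi=0$ a.e.\ on $\{b>0\}$. This set has positive measure, and $Y'>0$ on it. The derivative
\[
(\rho+\xi)'=\lambda Y'(\rho-\xi)+V(\rho+\xi)
\]
also vanishes a.e.\ there. If $\lambda\ne0$, it follows that $\rho=\xi=0$ at some point, which contradicts $\rho(0)=1$. If $\lambda=0$, the same equation shows that $\rho+\xi$ never vanishes, because $1-\hat R_0(0)\ne0$. This is again a contradiction.
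\end{proof}

For the other characters, the relevant system is
\begin{equation}\label{limit}
w'=\begin{pmatrix}b+sY'&Vg_+\\ Vg_-&-b-sY'\end{pmatrix}w,\qquad w(0)=\begin{pmatrix}1\\-1\end{pmatrix},
\end{equation}
where $g_\pm\in L^\infty(0,\Lambda)$. With its solution we associate
\[
\ell=\log\frac{|w_2|}{|w_1|}\in[-\infty,\infty],\qquad
\psi=-\tanh\ell=\frac{|w_1|^2-|w_2|^2}{|w_1|^2+|w_2|^2}.
\]
Since $w$ never vanishes, $\psi$ is absolutely continuous on $[0,\Lambda]$.

\begin{lemma}\label{lem:char}
Let $1\le p\le2$ and $s\ge0$. If $D_s$ is not invertible in $\cB_p$, there are $g_\pm\in L^\infty(0,\Lambda)$ for which $\ell(0)=\ell(\Lambda)=0$ and
\begin{equation}\label{ineq}
\ell'\le-2(b+sY')+V_c\,h_p(\ell)+V_j\,|\sinh\ell|\qquad\mbox{a.e.\ on }\{|\ell|<\infty\}.
\end{equation}
\end{lemma}

\begin{proof}
There is a character $\chi$ with $\chi(D_s)=0$. By Lemma~\ref{lem:fourier}, it vanishes on $L^1(\R)$. Since $|\chi(\mu)|\le\|\mu\|$, there are functions $g_\pm$ with $|g_\pm|\le1$ such that
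\[
\chi\Big(\int_0^\Lambda\varphi\,\delta_{\pm2Y}\,d\theta\Big)=\int_0^\Lambda\varphi g_\pm\,d\theta\qquad\mbox{for all }\varphi\in L^1(0,\Lambda).
\]
If $\varphi$ vanishes outside $\Sigma_a$, the measure on the left is absolutely continuous. Hence $g_\pm=0$ on $\Sigma_a$, and in particular $bg_\pm=0$. For every $h\in\R$, the numbers $\chi(\delta_h)$ and $\chi(\delta_{-h})$ have modulus at most $1$ and product $1$. Thus they are conjugate and unimodular. Consequently, $g_-=\overline{g_+}$ on $\Sigma_j$.

We claim that, for a.e.\ $\theta$,
\begin{equation}\label{range}
\big|\Re\big(zg_+-z^{-1}g_-\big)\big|\le2h_p(\log|z|)\qquad\mbox{for all }z\in\C\setminus\{0\}.
\end{equation}
For $p=1$, this follows from $|g_\pm|\le1$ and $h_1=\cosh$. Let $p>1$, $h>0$ and $f\in L^p(\R)$. We translate the second term in the integral below by $h$, and use that $zf(t-h)\overline{f(t)}$ and $z^{-1}f(t)\overline{f(t-h)}$ have opposite arguments. This gives
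\begin{multline*}
\Re\int_\R\big(zf(t-h)-z^{-1}f(t+h)\big)\overline{f(t)}\,|f(t)|^{p-2}dt\\
\le\int_\R\Big|\,|z|\,|f(t)|^{p-1}|f(t-h)|-|z|^{-1}|f(t)|\,|f(t-h)|^{p-1}\Big|\,dt
\le2h_p(\log|z|)\|f\|_{L^p}^p.
\end{multline*}
For the last inequality, apply \eqref{def:h} by homogeneity to $x_n=|f(t-nh)|^p$ and integrate over $0<t<h$. Vanishing terms are allowed, by Fatou's lemma.

Now let $E\subset(0,\Lambda)$ have positive measure, and put
\[
\mu=\frac1{|E|}\int_E\big(z\delta_{2Y}-z^{-1}\delta_{-2Y}\big)d\theta.
\]
Averaging the preceding inequality shows that $\mu-2h_p(\log|z|)\delta_0$ is dissipative on $L^p(\R)$. Therefore
\[
e^{\Re\chi(\mu)}=|\chi(e^{\mu})|\le\|e^\mu\|_{\cB_p}\le e^{2h_p(\log|z|)}.
\]
As $E$ is arbitrary, $\Re(zg_+-z^{-1}g_-)\le2h_p(\log|z|)$ a.e. We obtain \eqref{range} by using a countable dense set of $z$, continuity, and the substitution $z\mapsto-z$.

Applying $\chi$ to \eqref{euler}, we see that $\chi(\Phi_s(\Lambda))$ is the fundamental matrix of \eqref{limit} at $\Lambda$. Since $\chi(R_{i,s})=1$,
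\[
0=\chi(D_s)=w_1(\Lambda)+\chi(\delta_{2L})w_2(\Lambda).
\]
Hence $\ell(\Lambda)=0$, and clearly $\ell(0)=0$. Where $\ell$ is finite, we have, with $r=w_2/w_1$,
\begin{equation}\label{ell}
\ell'=-2(b+sY')-V\,\Re\big(rg_+-r^{-1}g_-\big).
\end{equation}
The real part vanishes on $\Sigma_a$ and is bounded by \eqref{range} on $\Sigma_c$. On $\Sigma_j$, it equals $(1-|r|^{-2})\Re(rg_+)$, whose modulus is at most $2|\sinh\ell|$. This proves \eqref{ineq}.
\end{proof}

\subsection{Invertibility of the characteristic measure}

We use \eqref{ineq} twice. The first application will give well-posedness.

\begin{lemma}\label{lem:large}
There is $s_0>0$, depending only on $a$, such that $D_s$ is invertible in $\cB_p$ whenever $1\le p\le2$, $s\ge0$ and $s+q/2\ge s_0$ a.e.
\end{lemma}

\begin{proof}
The Cantor part has no atoms. We can therefore choose $\delta=L/n$ and points $0=\theta_0<\dots<\theta_n=\Lambda$ with $Y(\theta_i)=i\delta$ and
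\[
\int_{\theta_i}^{\theta_{i+1}}V_c<\frac12e^{-J}\quad\mbox{for every }i.
\]
Fix $s_0$ with $3s_0\delta>2+\kappa+J$, and suppose that $D_s$ is not invertible. Lemma~\ref{lem:char} and the bound $h_p\le\cosh$ give $\psi(0)=\psi(\Lambda)=0$ and
\begin{equation}\label{psi}
\psi'\ge2s_0Y'(1-\psi^2)-V_c-V_j|\psi|\quad\mbox{a.e.}
\end{equation}
This also holds on $\{|\psi|=1\}$, where $\psi'=0$ a.e. If $\psi(\theta')\ge0$, an integrating factor and \eqref{masses} yield
\begin{equation}\label{psi2}
\psi(\theta)\ge e^{-J/2}\psi(\theta')-e^{J/2}\int_{\theta'}^\theta V_c\qquad\mbox{for }\theta\ge\theta'.
\end{equation}

Assume that $\psi(\theta_i)\ge0$. By \eqref{psi2}, $\psi\ge-1/2$ on $[\theta_i,\theta_{i+1}]$. If we also had $\psi\le1/2$ on this interval, integration of \eqref{psi} would give $1\ge\frac32s_0\delta-\frac12(\kappa+J)$, contrary to the choice of $s_0$. Thus $\psi>1/2$ somewhere in the interval, and \eqref{psi2} gives $\psi(\theta_{i+1})>0$. By induction $\psi(\Lambda)>0$, a contradiction.
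\end{proof}

The second application produces the threshold.

\begin{lemma}\label{lem:threshold}
Let $1\le p\le2$ and $\kappa<\Theta_p(Q,J)$. Then $D_0$ is invertible in $\cB_p$.
\end{lemma}

\begin{proof}
By monotone convergence, there is $\eps>0$ such that $h=h_p+\eps$ satisfies $\kappa<2\int_0^{\ell_*}d\ell/h$. Set
\[
c_*=\frac{\sinh\ell_*}{h(\ell_*)},\qquad
\varphi(\ell)=\min\Big\{\frac1{h(\ell)},\frac{c_*}{|\sinh\ell|}\Big\},\qquad F(\ell)=\int_0^\ell\varphi.
\]
By Lemma~\ref{lem:h}, the function $\varphi$ is positive, continuous, even, and nonincreasing in $|\ell|$. It equals $1/h$ on $[0,\ell_*]$ and $c_*/\sinh$ on $[\ell_*,\infty)$. Since $\ell_*\le Q$ and $\log\tanh(\ell/2)$ is a primitive of $1/\sinh\ell$, we have
\begin{equation}\label{FQ}
F(Q)=\int_0^{\ell_*}\frac{d\ell}{h(\ell)}+\frac{c_*J}2>\frac{\kappa+c_*J}2.
\end{equation}

Suppose that $D_0$ is not invertible, and let $\ell$ be given by Lemma~\ref{lem:char}. Let $P(\theta)=2\int_\theta^\Lambda b$ be the damping which remains after $\theta$. We have $\ell(0)<P(0)=Q$ and $\ell(\Lambda)=P(\Lambda)$, so there is a first point $\theta_1$ at which $\ell=P$. On $[0,\theta_1]$, put
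\[
\tilde\ell=\max\{\ell,\,P-Q\}.
\]
This function is absolutely continuous, with $-Q\le\tilde\ell\le P$, $\tilde\ell(0)=0$ and $\tilde\ell(\theta_1)=P(\theta_1)$. Moreover,
\begin{equation}\label{cost}
\varphi(\tilde\ell)\,(\tilde\ell'+2b)^+\le V_c+c_*V_j\quad\mbox{a.e.}
\end{equation}
Indeed, this follows from \eqref{ineq} where $\ell>P-Q$, and $\tilde\ell'=-2b$ a.e.\ elsewhere.

Consider $\mathcal C=F(P+\tilde\ell^-)-F(\tilde\ell^+)$, where $\tilde\ell^\pm=\max\{\pm\tilde\ell,0\}$. Then $\mathcal C(0)=F(Q)$ and $\mathcal C(\theta_1)=0$. Almost everywhere,
\[
-\mathcal C'=\begin{cases}
\varphi(P+|\tilde\ell|)\,(\tilde\ell'+2b)&\mbox{on }\{\tilde\ell<0\},\\
2b\,\varphi(P)+\varphi(\tilde\ell)\,\tilde\ell'&\mbox{on }\{\tilde\ell\ge0\}.
\end{cases}
\]
By the monotonicity of $\varphi$ and the bound $\tilde\ell\le P$, both expressions are at most the left-hand side of \eqref{cost}. Integrating and using \eqref{masses}, we get $F(Q)\le(\kappa+c_*J)/2$. This contradicts \eqref{FQ}.
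\end{proof}

\subsection{Proofs of Proposition~\ref{prop:wp} and Theorem~\ref{th:stab}}

By Lemma~\ref{lem:sg} and the identity $\Theta_p=\Theta_{p'}$, we may assume that $1\le p\le2$. Estimates on $\DA$ then extend to $\cH_2$ and $\cH_p$ by density.

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Apply Lemma~\ref{lem:large} and Proposition~\ref{prop:apriori} with $s=s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
By Lemma~\ref{lem:threshold} and the continuity of $s\mapsto D_s$, the inverses $D_s^{-1}$ exist and are uniformly bounded in $\cB_p$ for small $s\ge0$. Letting $s\to0$ in Proposition~\ref{prop:apriori}, we find, for $U_0\in\DA$,
\[
\sup_{t\ge0}N_p(t)\le C,\qquad\int_0^\infty\|S(t)U_0\|_p^p\,dt\le C^p\|U_0\|_p^p.
\]
We conclude by the argument of Datko and Pazy \cite{Pazy}. The semigroup property gives
\[
t\|S(t)U_0\|_p^p\le C^p\int_0^t\|S(\tau)U_0\|_p^p\,d\tau\le C^{2p}\|U_0\|_p^p.
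\]
Hence $N_p(t)\le1/2$ for large $t$, and $N_p$ decays exponentially. The estimate for $u-u_*$ follows from \eqref{recover}, and the last assertion of the theorem from \eqref{Theta-values}.
\end{proof}

\begin{remark}\label{rem}
The proof gives \eqref{decay} in two further situations, whatever the value of $\kappa$. The first is $q\ge2s_0$ a.e.\ on $(0,1)$, for all $p$, by Lemma~\ref{lem:large}.

The second is when $1<p<\infty$ and the Fourier transform of the Cantor part of $\mathfrak m$ tends to zero at infinity. By density of trigonometric polynomials, the same then holds for $\mu=\int_{\Sigma_c}\varphi\,\delta_{\pm2Y}\,d\theta$ with $\varphi\in L^1$. The mollifications of $\mu$ converge to $\mu$ in $\cB_2$, hence in $\cB_p$ by interpolation. Thus $g_\pm=0$ on $\Sigma_c$ in Lemma~\ref{lem:char}, and the proof of Lemma~\ref{lem:threshold} applies with $V_c$ and $\kappa$ replaced by $0$.
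\end{remark}

\section{Optimality of the threshold - Proof of Theorem~\ref{th:opt}}\label{sec:opt}

We first construct the coefficient. We then show that suitable solutions of \eqref{limit} give approximate eigenvalues of $D_s$ on periodic functions. Finally, we choose these solutions so that \eqref{ineq} is almost an equality. We write $\T=\R/\Z$, and $\|x\|_\T$ is the distance from $x$ to $\Z$.

\subsection{Construction of the coefficient}

\begin{lemma}\label{lem:kron}
Let $\varpi$ be as in Theorem~\ref{th:opt}. There is a singular probability measure $m$ on $[1/8,1/4]$ such that $m(I)\le C\varpi(|I|)$ for all intervals $I\subset[0,1]$, and with the following property. For every interval $I$, every $c\in\mathbb Q$, every $\eps>0$ and every integer $N\ge1$, there is a positive multiple $n$ of $N$ such that
\[
\int\|2ny-c\one_I(y)\|_\T\,dm(y)\le\eps.
\]
\end{lemma}

\begin{proof}
Let $(I_k,c_k)_{k\ge3}$ list the pairs formed by an interval with rational endpoints and a rational number, each pair appearing infinitely often. We construct probability densities $m_k$ which are step functions with rational breakpoints. Start from $m_2=8\,\one_{[1/8,1/4]}$. Given $m_{k-1}$, choose a multiple $n_k$ of $k!$ such that the breakpoints of $m_{k-1}$ and the endpoints of $I_k$ lie on the grid $(2n_k)^{-1}\Z$. Set
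\[
m_k=\frac k2\,m_{k-1}\one_{E_k},\qquad E_k=\big\{y:\ \|2n_ky-c_k\one_{I_k}(y)\|_\T\le1/k\big\}.
\]
The set $E_k$ occupies the fraction $2/k$ of each cell of the grid. So $m_k$ and $m_{k-1}$ have the same integral on each cell, and for every interval $I\subset[0,1]$,
\[
\Big|\int_I(m_k-m_{k-1})\Big|\le k\|m_{k-1}\|_\infty\min\{|I|,1/n_k\}.
\]
Since $\varpi(r)/r\to\infty$, we can take $n_k$ so large that the right-hand side is at most $2^{-k}\varpi(|I|)$ for all such $I$.

The distribution functions of the $m_k$ then converge uniformly. The limit measure $m$ satisfies $m(I)\le C\varpi(|I|)$, and thus has no atoms. For every $k$, it is carried by the support of $m_k$, whose Lebesgue measure is at most $2/k$. Hence $m$ is singular and $m(E_k)=1$. This proves the last property for rational intervals. The general case follows because $m$ has no atoms.
\end{proof}

For $0\le y\le1$, define
\[
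\log a(y)=\log a(0)+\kappa\,m([0,y])+J\one_{(1/2,1]}(y),
\]
where $a(0)$ is chosen so that $\int_0^1\sqrt a\,dy=1$. The change of variable $x=\int_0^y\sqrt a\,dy'$ gives a nondecreasing coefficient satisfying (A1). Its travel time is $y$, with $L=1$, and it has the prescribed values of $\kappa$ and $J$. When $J=0$, it has the required modulus of continuity, since $\varpi$ is concave. Let $\omega$ be the interval corresponding to $5/8<y<7/8$.

In the rest of this section, $a$ is this coefficient and $q$ vanishes outside $\omega$. From left to right, a wave meets the Cantor part, then the jump, and then the damping. We have $V=1/4$ a.e.\ on $\Sigma_c\cup\Sigma_j$ and $V=0$ a.e.\ on $\Sigma_a$.

\subsection{Approximate eigenfunctions}

Fix $1\le p<2$. Let $(\phi_k)_{k\in\Z}$ be a periodic sequence of nonzero real numbers, with period $T$ and $T^{-1}\sum_{k=1}^T|\phi_k|^p=1$. We associate with it the pair
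\begin{equation}\label{pairs}
g_\pm=\frac1T\sum_{k=1}^T|\phi_k|^p\,\frac{\phi_{k\pm1}}{\phi_k}.
\end{equation}
Denote by $\cG_p$ the set of these pairs. H\"older's inequality gives $\cG_p\subset[-1,1]^2$. The periodic repetition of $(1,1,-1,-1)$ shows that $(0,0)\in\cG_p$.

We call \emph{control} a step function $g:[1/8,1/4]\to\cG_p$. Given a control, consider \eqref{limit} with $(g_+,g_-)$ equal to $g(Y)$ on $\Sigma_c$, to $(1,1)$ on $\Sigma_j$, and to $(0,0)$ on $\Sigma_a$. Set
\[
\Delta_s(g)=w_1(\Lambda)+w_2(\Lambda)\in\R.
\]

\begin{lemma}\label{lem:eig}
For every control $g$ and every $s\ge0$, there are functions $f_\eps$ with $\|f_\eps\|_{L^p(\T)}=1$ such that
\[
\|D_s*f_\eps-\Delta_s(g)f_\eps\|_{L^p(\T)}\to0\quad\mbox{as }\eps\to0.
\]
\end{lemma}

\begin{proof}
Given a normalized family $(f_\eps)$, write $\mu\sim z$ if $\|\mu*f_\eps-zf_\eps\|_{L^p(\T)}\to0$. This relation implies $|z|\le\|\mu\|$. It is preserved by linear combinations, convolution products and limits in total variation. By periodicity, $\delta_n\sim1$ for $n\in\Z$. We will construct $(f_\eps)$ so that
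\begin{equation}\label{goal}
\mu\sim0\ \mbox{ for all }\mu\in L^1(\R),\qquad
\int_I\delta_{\pm2y}\,dm(y)\sim\int_Ig_\pm\,dm\ \mbox{ for all intervals }I.
\end{equation}
This is sufficient. The jump lies at $y=1/2$, so it contributes only $\delta_{\pm1}$ to $K_s$. Hence each factor in \eqref{euler} is related by $\sim$, entry by entry, to the corresponding factor for \eqref{limit}. Since also $R_{i,s}\sim1$ and $\delta_{2L}=\delta_2\sim1$, we get $D_s\sim\Delta_s(g)$.

\emph{Step 1: definition of $f_\eps$.} Choose one periodic sequence for each of the finitely many values of $g$. Divide $[1/8,1/4]$ into intervals $I_1,\dots,I_N$ with $m(I_j)\le\eps$, on each of which $g$ is constant. Let $\phi^j$, of period $T_j$, be the sequence chosen for the value on $I_j$. Let $\eps'>0$, to be fixed in terms of $\eps$ and $N$. By Lemma~\ref{lem:kron}, we can choose successively positive integers $n_1,\dots,n_{N+1}$ such that $T_jn_j$ divides $n_{j+1}$ and
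\[
e(y):=\sum_{j=1}^N\big\|2n_jy+T_j^{-1}\one_{I_j}(y)\big\|_\T+\|2n_{N+1}y\|_\T
\quad\mbox{satisfies}\quad\int e\,dm\le\eps'.
\]
Once $n_1,\dots,n_N$ are fixed, $n_{N+1}$ can be taken arbitrarily large. Define
\[
d_j(t)=\lfloor T_jn_jt\rfloor\bmod T_j,\qquad
f_\eps(t)=e^{2\pi in_{N+1}t}\prod_{j=1}^N\phi^j_{d_j(t)},\qquad
X_j^\pm=\frac{\phi^j_{d_j\pm1}}{\phi^j_{d_j}}.
\]
By the divisibility conditions, the digits $d_j$ are independent and uniformly distributed for Lebesgue measure on $\T$. In particular, $\|f_\eps\|_{L^p(\T)}=1$.

\emph{Step 2: the Cantor part.} Let $y\in I_j$. The translation $t\mapsto t\mp2y$ replaces $d_j$ by $d_j\pm1$ and leaves the other digits unchanged, except on a set of $t$ of measure at most $Ce(y)$. It changes the exponential factor by at most $2\pi e(y)$. Hence
\[
\|\delta_{\pm2y}*f_\eps-X_j^\pm f_\eps\|_{L^p(\T)}\le C_N\,e(y)^{1/p},
\]
where $C_N$ does not depend on the integers $n_j$. We fix $\eps'$ so that $C_N(\eps')^{1/p}\le\eps$. The integral of this error with respect to $m$ is then at most $\eps$.

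The digits remain independent for the probability measure $|f_\eps|^pdt$. For this measure, the variables $X_j^\pm$ are bounded independently of $\eps$, and by \eqref{pairs} their means are the values of $g_\pm$ on $I_j$. Since $p\le2$, a variance bound gives, for every interval $I$,
\[
\Big\|\Big(\sum_jm(I\cap I_j)X_j^\pm-\int_Ig_\pm\,dm\Big)f_\eps\Big\|_{L^p(\T)}
\le C\Big(\sum_jm(I_j)^2\Big)^{1/2}\le C\sqrt\eps.
\]
This proves the second part of \eqref{goal}.

\emph{Step 3: integrable kernels.} For $\mu\in L^1(\R)$ and $f\in L^p(\T)$, we have $\|\mu*(e^{2\pi in\cdot}f)\|_{L^p(\T)}\to0$ as $n\to\infty$. This follows from the Riemann--Lebesgue lemma for trigonometric polynomials, and then by density. Fix a dense sequence in $L^1(\R)$. Take $n_{N+1}$ so large that $\|\mu*f_\eps\|_{L^p(\T)}\le\eps$ for its first $\lfloor1/\eps\rfloor$ terms $\mu$. The first part of \eqref{goal} follows.
\end{proof}

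We now relate these approximate eigenvalues to the growth of the semigroup.

\begin{lemma}\label{lem:below}
Let $s\ge0$, and suppose that $N_p(t)\le Ce^{s't}$ for all $t\ge0$ and some $s'<s$. Then $\inf_g|\Delta_s(g)|>0$, where the infimum is over all controls.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:eig} and density, it suffices to prove
\begin{equation}\label{below}
\|f\|_{L^p(\T)}\le C\|D_s*f\|_{L^p(\T)}
\end{equation}
for trigonometric polynomials $f=\sum f_ne^{2\pi int}$.

Put $\lambda_n=s+2\pi in$ and $\mathsf d_n=\cF D_s(2\pi n)$. Let $(\rho_n,\xi_n)$ solve \eqref{ode} with $\lambda=\lambda_n$, $\rho_0=\xi_0=0$, and initial value $(1,-\hat R_0(\lambda_n))$. By \eqref{FD},
\[
\rho_n(\Lambda)+\hat R_1(\lambda_n)\xi_n(\Lambda)=\mathsf d_n.
\]
Take a smooth function $\Psi$ with $\Psi=0$ on $[0,7/8]$ and $\Psi(1)=1$, and set
\[
\tilde\rho_n=\rho_n-\mathsf d_n\Psi(Y)e^{\lambda_n(Y-1)}.
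\]
Since $V=b=0$ where $Y>7/8$, the pair $(\tilde\rho_n,\xi_n)$ solves \eqref{ode} with
\[
\rho_0(y)=\mathsf d_n\Psi'(y)e^{\lambda_n(y-1)},\qquad\xi_0=0.
\]
It also satisfies $\xi_n(0)=-\hat R_0(\lambda_n)\tilde\rho_n(0)$ and $\tilde\rho_n(\Lambda)=-\hat R_1(\lambda_n)\xi_n(\Lambda)$. Define the boundary variables by the first two lines of \eqref{bc}, with $d/dt$ replaced by $\lambda_n$. The third line then holds. We obtain $U_n\in\DA$ with $(\lambda_n-\cA)U_n=F_n$, where $F_n$ has the invariants $(\rho_0,0)$ and zero boundary components.

The assumption on $N_p$ gives $U_n=\int_0^\infty e^{-\lambda_n\tau}S(\tau)F_n\,d\tau$ in $\cH_p$. The periodic functions $\mathcal U(t)=\sum f_ne^{2\pi int}U_n$ and $F(t)=\sum f_ne^{2\pi int}F_n$ therefore satisfy
\[
\mathcal U(t)=\int_0^\infty e^{-s\tau}S(\tau)F(t-\tau)\,d\tau,\qquad
\|\mathcal U\|_{L^p(\T;\cH_p)}\le C\|F\|_{L^p(\T;\cH_p)}.
\]
The only nonzero invariant of $F(t)$ is $\Psi'(y)e^{s(y-1)}(D_s*f)(t+y-1)$. For $0<y<1/8$, the first invariant of $\mathcal U(t)$ is $e^{sy}f(t+y)$. Inequality \eqref{below} follows.
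\end{proof}

\subsection{Proof of Theorem~\ref{th:opt}}

The last ingredient is the choice of the control.

\begin{lemma}\label{lem:control}
Let $1\le p<2$, and let $\ell_1\ge0$ satisfy $2\int_0^{\ell_1}d\ell/h_p<\kappa$. There is a control $g$ such that
\begin{equation}\label{Delta}
\Delta_0(g)=A\,e^{J/4}\cosh\frac Q2\,\Big(\tanh\frac{\ell_*}2-\tanh\frac{\ell_1}2\Big)\qquad\mbox{with }0<A\le2e^{\kappa/4}.
\end{equation}
For $\ell_1=0$, one can take $g=0$.
\end{lemma}

\begin{proof}
We first check that, for every $\ell$,
\begin{equation}\label{attain}
\sup_{(g_+,g_-)\in\cG_p}\big(e^\ell g_+-e^{-\ell}g_-\big)\ge2h_p(\ell).
\end{equation}
Let $(x_n)$ be admissible in \eqref{def:h}, with $A_n,B_n$ as in \eqref{AB}. Choose signs $\epsilon_n$ such that $\epsilon_n\epsilon_{n+1}(e^\ell A_n-e^{-\ell}B_n)\ge0$ for all $n$. Repeat the block $(\epsilon_nx_n^{1/p})_{|n|\le k}$ periodically and normalize it. The resulting pair satisfies
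\[
\big(e^\ell g_+-e^{-\ell}g_-\big)\sum_{|n|\le k}x_n=\sum_{n=-k}^{k-1}\big|e^\ell A_n-e^{-\ell}B_n\big|+O(x_k+x_{-k}).
\]
Letting $k\to\infty$ gives \eqref{attain}.

Take $s=0$ in \eqref{limit}. On $\{Y\le1/4\}$, use the variable $\varsigma=\kappa\,m([0,Y])\in[0,\kappa]$. As long as $\ell$ is finite, we have $w_1>0$ and $w_2=-e^\ell w_1$. Equation \eqref{ell} becomes
\[
\frac{d\ell}{d\varsigma}=\frac14\big(e^\ell g_+-e^{-\ell}g_-\big),\qquad\ell|_{\varsigma=0}=0.
\]
The function $h_p$ is continuous and positive. Given $0<\eps<1$, \eqref{attain} and compactness let us divide $[0,\ell_1]$ into finitely many intervals, on each of which some fixed pair in $\cG_p$ satisfies
\[
e^\ell g_+-e^{-\ell}g_-\ge2(1-\eps)h_p(\ell).
\]
Use these pairs successively, each until $\ell$ has crossed the corresponding interval. The value $\ell_1$ is reached at some
\[
\varsigma\le\frac2{1-\eps}\int_0^{\ell_1}\frac{d\ell}{h_p(\ell)},
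\]
which is smaller than $\kappa$ if $\eps$ is small. Afterwards use the pair $(0,0)$. Since $m$ has no atoms, this defines a control as a function of $y$.

At $Y=1/4$, put $A=w_1-w_2$. Then $0<A\le2e^{\kappa/4}$ and $w_1+w_2=-A\tanh(\ell_1/2)$. Crossing $\Sigma_j$ multiplies $w_1\pm w_2$ by $e^{\pm J/4}$. Crossing the damped region then multiplies $w_1$ by $e^{Q/2}$ and $w_2$ by $e^{-Q/2}$. Hence
\[
\Delta_0(g)=A\Big(e^{-J/4}\sinh\frac Q2-e^{J/4}\cosh\frac Q2\,\tanh\frac{\ell_1}2\Big),
\]
which is \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
If $\kappa<\Theta_p$, stability follows from Theorem~\ref{th:stab}. Assume that $\kappa\ge\Theta_p$, so that $p\ne2$. To bound $N_p$ from below, we may take $p<2$ by Lemma~\ref{lem:sg}.

Lemma~\ref{lem:control} applies to every $\ell_1\in[0,\ell_*)$. Letting $\ell_1\to\ell_*$ gives $\inf_g|\Delta_0(g)|=0$. By Lemma~\ref{lem:below} with $s=0$, the function $N_p$ does not decay exponentially. This proves i).

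If $\kappa>\Theta_p$, we can apply Lemma~\ref{lem:control} with some $\ell_1>\ell_*$. This gives a control $g$ with $\Delta_0(g)<0<\Delta_0(0)$. By continuity, $\Delta_s(g)<0<\Delta_s(0)$ for some $s>0$. The function
\[
y_0\longmapsto\Delta_s\big(g\one_{[1/8,y_0]}\big)
\]
is continuous on $[1/8,1/4]$, because $m$ has no atoms. It therefore vanishes somewhere. By Lemma~\ref{lem:below}, $e^{-st/2}N_p(t)$ is unbounded, and by Lemma~\ref{lem:sg} so is $e^{-st/2}N_{p'}(t)$.

For either exponent, the uniform boundedness principle gives an initial state whose orbit, multiplied by $e^{-st/2}$, is unbounded. The same is true of its real part or of its imaginary part. Orbits are locally bounded by Proposition~\ref{prop:wp}, so ii) holds with $\nu=s/2$.
\end{proof}

\end{document}
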